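# BOUNDED-RANGE OPTIMALITY IMPLIES NEAR-OPTIMALITY OF VECTOR QUANTIZERS FOR POSITIVE LIPSCHITZ DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a quantizer $M$-locally optimal if no ball containing at most $M$ of its output vectors admits a better arrangement of those vectors inside the ball. We consider positive Lipschitz densities on a convex body, in any dimension $k$ and with any $r$-th power distortion. We prove that, for $M$ above a fixed threshold, every such quantizer is within a factor $1+O(M^{-1/k})$ of the global optimum in the limit of many levels. As $M\to\infty$, the factor tends to one uniformly in the number of levels. The Lipschitz condition cannot be replaced by any weaker modulus of continuity. As an application, locally optimal designs for a suitable kernel estimate are nearly optimal for the true source at all codebook sizes simultaneously.

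## I. INTRODUCTION

Abaya and Wise [1] proposed running a design algorithm on an estimate of the source density, and asked what the estimate must satisfy for the result to be good. Their answer concerns a fixed number $N$ of levels and an algorithm that finds a global optimum. Practical algorithms [2,3] make local improvements instead, and their convergence theory [4,5] gives only stationary quantizers. Stationarity is enough for scalar log-concave densities and convex costs [6], but not in general. For example, $N$ equally spaced points on the midline of a square are stationary for the uniform density, and their distortion does not tend to zero. This leaves two questions. How much local optimality guarantees a nearly optimal design, however large $N$ is? And what must then be required of the density estimate?

The closest results known to us are those of Cohen-Addad, Klein and Mathieu [7] and Friggstad, Rezapour and Salavatipour [8]. In fixed dimension, a codebook that cannot be improved by exchanging a sufficiently large constant number of its points is nearly optimal. These exchanges may carry points between arbitrarily distant places, so a surplus in one region can be traded directly against a deficit in another.

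Here we allow only rearrangements within a ball containing at most $M$ output vectors. Comparisons inside such balls show that the density of output vectors changes little from one ball to the next. However, about $(N/M)^{1/k}$ balls are needed to cross the support, and the changes could accumulate. We prove that they do not when the source has a positive Lipschitz density on a convex body (Theorem 1). We deduce a consistency theorem for estimates whose gradients are bounded and converge (Theorem 2). Under any weaker modulus of continuity the changes can accumulate without bound, and uniform convergence of an estimate is not enough (Theorem 3). Our hypothesis involves finite displacements. We make no claim about quantizers that are stable only under infinitesimal ones.

The proof treats the codebook as a fluid. Local optimality makes its stress tensor nearly a scalar pressure, and the centroid conditions transmit this pressure over long distances. Several ingredients are borrowed. The asymptotic value of the optimal distortion is due to Zador [9] and Bucklew and Wise [10]. Lemma 1 adapts exchange arguments used for global optima by Gruber [11] and Choksi and Lu [12]. The linear deformation in Lemma 3 is the device by which Zamir and Feder [13] showed that optimal lattices have white noise. Stress tensors of particle systems go back to Irving and Kirkwood [14].

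## II. DEVELOPMENT

Fix $r>0$ and a compact convex set $\Omega\subset\mathbb R^k$ with nonempty interior. An $N$-level quantizer is identified with its set $Q$ of $N$ distinct output vectors in $\Omega$. Let $Q(x)$ be an output vector nearest to $x$ in the Euclidean norm, and put
$$\delta_Q(x)=|x-Q(x)|,\qquad D(Q,f)=\int_\Omega\delta_Q^r\,f,\qquad D_N(f)=\min_{\#Q=N}D(Q,f).$$
We use $\delta_Q$ and $D(Q,f)$ also for finite sets not contained in $\Omega$. The volume of a set $W$ is $|W|$, and $B(x,t)$ is an open ball.

An *$M$-move* chooses an open ball, centered in $\Omega$, that contains at most $M$ points of $Q$. It then moves those points to arbitrary, possibly coincident, positions in the ball. We call $Q$ *$M$-locally optimal* for $f$ if no $M$-move lowers $D(Q,f)$. If $N\le M$, this means that $Q$ is optimal.

Let $\mathcal F(L)$ be the class of densities on $\Omega$ with $1/L\le f\le L$ and Lipschitz constant at most $L$. Define
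$$\omega_f(t)=\inf_g\big\{\|\nabla f-g\|_{L^8(\Omega)}+t\operatorname{Lip}(g)\big\},$$
where $g$ ranges over Lipschitz vector fields. Such fields are dense in $L^8$, so $\omega_f(t)\downarrow0$ as $t\downarrow0$ for every $f\in\mathcal F(L)$.

**Theorem 1:** There are constants $M_0$ and $C$, depending only on $\Omega$, $r$ and $L$, with the following property. If $f\in\mathcal F(L)$, $M\ge M_0$, and $Q$ is an $N$-level quantizer that is $M$-locally optimal for $f$, then
$$\frac{D(Q,f)}{D_N(f)}\le 1+C\Big[M^{-1/k}+N^{-1/(4k)}+\omega_f\big(N^{-1/(4k)}\big)^2\Big].\tag{1}$$

For fixed $f$ and $M$, the right side tends to $1+CM^{-1/k}$ as $N\to\infty$. Since the ratio equals one for $N\le M$, it also tends to one as $M\to\infty$, uniformly in $N$ and $Q$.

In the proof, $c$ and $C$ denote positive constants depending only on $\Omega,r,L$, and $\asymp$ means equality up to such constants. We write $\kappa=k/(k+r)$. By convexity, $\Omega\cap B(x,t)$ contains a ball of radius $ct$ whenever $x\in\Omega$ and $t\le2\operatorname{diam}\Omega$. For $y\in Q$, let $V_y\subset\Omega$ be its closed Voronoi cell, let $d_y=\max_{x\in V_y}|x-y|$, and let $s_y$ be the distance from $y$ to the nearest other point of $Q$.

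***Sizes of the cells.*** We first show that nearby cells have comparable sizes.

**Lemma 1:** Let $Q$ be $M$-locally optimal for $f\in\mathcal F(L)$. Let $B=B(x,t)$, with $x\in\Omega$ and $t\le2\operatorname{diam}\Omega$, contain $m$ points of $Q$, where $2\le m\le M$. Then $\delta_Q\le Ctm^{-1/k}$ on $B\cap\Omega$, and $s_y\asymp d_y\asymp tm^{-1/k}$ for $y\in Q\cap B$.

*Proof.* The midpoint of $y$ and its nearest neighbor lies in $V_y$, so $s_y\le2d_y$.

For the reverse bound, suppose $s_y\le d_y$. Let $x'$ be three quarters of the way from $y$ to a farthest point of $V_y$. Then $y$ is the unique output vector nearest to $x'$, so moving $y$ to $x'$ is a 1-move. The set $x'+\frac18(V_y-x')$ lies in $V_y$ and has volume $8^{-k}|V_y|$. On it, the distance to the quantizer falls from at least $d_y/2$ to at most $d_y/4$. On the rest of $V_y$ the cost rises by at most $Cd_y^r(s_y/d_y)^{\min(r,1)}$, and outside $V_y$ it does not rise. Hence $s_y\ge cd_y$.

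Let $\Delta=\sup_{B\cap\Omega}\delta_Q$. Move $y\in Q\cap B$ to a point of $B\cap\Omega$ where $\delta_Q\ge3\Delta/4$. This gains at least $c\Delta^{k+r}$ near the new position and loses at most $Cs_y^{k+r}$ on $V_y$. Thus $\Delta\le Cs_y$. Conversely, $\Delta\ge s_y/2$, as one sees by going a distance $s_y/2$ from $y$ toward another point of $Q\cap B$.

The $m$ points are therefore $c\Delta$-separated, and $\Delta\le 2t$, so $m\Delta^k\le Ct^k$. If $\Delta<t/2$, the closed balls of radius $\Delta$ about these points cover $\Omega\cap B(x,t/2)$, so $m\Delta^k\ge ct^k$. If $\Delta\ge t/2$, this last inequality is immediate. ∎

The proof also shows that $M$-locally optimal quantizers are the limits of a natural descent. At each step, make an $M$-move achieving at least half of the best available reduction, keeping the points distinct and in $\Omega$. The available reductions then tend to zero. Points cannot merge along a convergent subsequence: one of the merging points would have $|V_y|$ bounded below and $s_y\to0$, and the 1-move above would gain a fixed amount. An improving move for a limit would, after a slight shrinking of its ball, improve all nearby quantizers by a fixed amount. So every subsequential limit is $M$-locally optimal.

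***Uniform densities.*** We need Zador's formula with a boundary error. For a bounded Borel set $W$, let $b_a(W)$ be the least size of a set $S\subset\partial W$ that comes within $a$ of every point of $\partial W$. We call such a set an $a$-net. If $W$ is a convex set of diameter at most $R$, or a difference of two such sets, then $b_a(W)\le C(1+R/a)^{k-1}$.

The following *cutting estimate* will be used repeatedly. Suppose that exactly one of $x$ and $Q(x)$ lies in $W$, and that $\delta_Q(x)\le\lambda a$. Then $x$ is within $(\lambda+1)a$ of $S$. Assigning all such $x$ to $S$ therefore costs at most $C_\lambda a^{k+r}\#S$.

**Lemma 2:** There is $\gamma=\gamma(k,r)>0$ such that, with $\Theta=\max_{a>0}(\gamma a^r-a^{k+r})$, the following hold.

(a) If $Q$ is finite and $\delta_Q\le\lambda a$ on a bounded Borel set $W$, then
$$\int_W\delta_Q^r+a^{k+r}\#(Q\cap W)\ge\gamma a^r|W|-C_\lambda a^{k+r}b_a(W).$$

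(b) If $U$ is bounded and convex, $|U|\ge\theta(\operatorname{diam}U)^k>0$, and $m\ge1$, then some set $Y\subset\overline U$ of at most $m$ points satisfies
$$\int_U\delta_Y^r\le\Theta|U|^{1+r/k}m^{-r/k}\big(1+C_\theta m^{-1/k}\big).$$

The proof is in the Appendix. Scaling gives, for $v,m>0$,
$$\max_{a>0}\big(\gamma a^rv-a^{k+r}m\big)=\Theta v^{1+r/k}m^{-r/k},\tag{2}$$
with the maximum attained at some $a\asymp(v/m)^{1/k}$.

***The local pressure.*** Let $Q$ be $M$-locally optimal, with $N>M\ge M_1$, where $M_1$ is a sufficiently large constant. Put $\varepsilon=M^{-1/k}$. Let $\rho(x)=\rho_M(x)$ be the $(M+1)$-th smallest distance from $x$ to a point of $Q$. This function is positive and 1-Lipschitz, and $B(x,\rho(x))$ contains at most $M$ output vectors. For every $x\in\Omega$,
$$s_y\asymp d_y\asymp\varepsilon\rho(x)\quad\text{whenever }V_y\text{ meets }B(x,\rho(x)/2).\tag{3}$$
Indeed, if $x$ lies on no bisector of two output vectors, then $B(x,\rho(x))$ contains exactly $M$ of them, and Lemma 1 gives (3) with $2/3$ in place of $1/2$. The general case follows by continuity.

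Until further notice we also assume
$$\max_\Omega\rho\le\varepsilon.\tag{4}$$
With $e(x)=x-Q(x)$, define the cost and the stress tensor by
$$\phi=|e|^r,\qquad \sigma=|e|^rI+r|e|^{r-2}ee^{T}.$$
For matrices we write $A:H=\operatorname{tr}(A^TH)$.

**Lemma 3:** Let $x\in\Omega$, $\rho=\rho(x)$ and $U=\Omega\cap B(x,\rho/4)$. There is $a\asymp\varepsilon\rho$ such that, with $P=\gamma a^r$, every convex Borel set $W\subset U$ satisfies
$$\int_W\phi+a^{k+r}\#(Q\cap W)=P|W|+O(\varepsilon P\rho^k),\tag{5}$$
$$\int_W\sigma=P|W|\,I+O(\sqrt\varepsilon P\rho^k).\tag{6}$$

*Proof.* By (3), $m=\#(Q\cap U)\asymp M$. Let $a$ attain the maximum in (2) for $v=|U|$. Take an $a$-net $S$ of $\partial U$ with $\#S\le C\varepsilon m$. Replace $Q\cap U$ by $S$ together with the $m-\#S$ points supplied by Lemma 2(b). This is an $M$-move in $B(x,\rho)$.

By the cutting estimate, the loss outside $U$ is $O(\varepsilon P\rho^k)$. By (4), $f$ is constant on $U$ up to a factor $1+O(\varepsilon)$. Local optimality and (2) therefore give
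$$\int_U\phi+a^{k+r}m\le P|U|+C\varepsilon P\rho^k.$$
Applying Lemma 2(a) to $W$ and to $U\setminus W$ proves (5).

Next let $A=I+tH$, where $\|H\|\le1$ and $t=\sqrt\varepsilon$. Since $\delta_{AQ}(Ax')\le|Ae(x')|$, Lemma 2(a) applied to $AQ$ and $AW$ gives
$$\det A\int_W|Ae|^r+a^{k+r}\#(Q\cap W)\ge P|W|\det A-C\varepsilon P\rho^k.$$
We have $(\det A)|Ae|^r=\phi+t\,\sigma:H+O(t^2\phi)$, and $\phi\le CP$ on $U$. Subtracting (5) yields
$$t\Big(\int_W\sigma-P|W|I\Big):H\ge-C(\varepsilon+t^2)P\rho^k.$$
As $H$ is arbitrary, (6) follows. ∎

Since $\operatorname{tr}\sigma=(k+r)\phi$, (5) and (6) imply
$$\int_W\phi=\kappa P|W|+O(\sqrt\varepsilon P\rho^k),\qquad a^{k+r}\#(Q\cap W)=(1-\kappa)P|W|+O(\sqrt\varepsilon P\rho^k).\tag{7}$$

These estimates also hold with smooth weights. If $g$ is smooth and compactly supported in $B(x,\rho/4)$, then
$$g(x')=\int\mathbf 1\{z\le x'\}\,\partial_1\cdots\partial_kg(z)\,dz,$$
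with the inequality taken coordinatewise. The intersection of $U$ with an orthant is convex. Thus (5)–(7) remain true with $g\mathbf 1_\Omega$ in place of $\mathbf 1_W$, provided the errors are multiplied by $\|\partial_1\cdots\partial_kg\|_1$.

We now join the local pressures into one function. By Vitali's covering lemma, $\Omega$ is covered by finitely many balls $B_j=B(x_j,t_j)$, with $x_j\in\Omega$ and $t_j=\rho(x_j)/100$, such that the concentric balls $\frac13B_j$ are disjoint. Since $\rho$ is 1-Lipschitz, intersecting balls of the family $\{10B_j\}$ have comparable radii, and each meets at most $C$ others. Write $l\sim j$ if $3B_l$ meets $3B_j$. In that case $3B_l\subset10B_j$.

Choose smooth functions $\chi_j\ge0$, compactly supported in $2B_j$, which sum to one near $\Omega$ and satisfy $|\nabla^i\chi_j|\le C_it_j^{-i}$. Let $a_j,P_j$ be given by Lemma 3 at $x_j$, and put
$$U_j=\Omega\cap2B_j,\qquad P(x)=\sum_j\chi_j(x)P_j,\qquad u=Pf^{1-\kappa}.$$
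For $l\sim j$, apply (6) to $W=\Omega\cap B_l$ at both $x_l$ and $x_j$. This gives $|P_l-P_j|\le C\sqrt\varepsilon P_j$. Hence $u\asymp P\asymp(\varepsilon\rho)^r$ on $\Omega$. Using $t_j\le\varepsilon$, we also get
$$|P-P_j|\le C\sqrt\varepsilon P_j,\qquad|\nabla u|\le C\sqrt\varepsilon P_j/t_j\qquad\text{on }U_j.\tag{8}$$

***Balance of forces.*** A constant $u$ corresponds to the optimal point density, which is proportional to $f^\kappa$. The gradient bound in (8) deteriorates as $N$ grows. The centroid conditions give a bound, in a weaker norm, that does not.

Let $\zeta_j$ be the mean over $U_j$ of the distance between $\nabla f$ and its mean on $U_j$. Put $\zeta=\sum_j\zeta_j\mathbf 1_{U_j}$. Bounded overlap and Jensen's inequality give
$$\zeta\le C,\qquad\|\zeta\|_8\le C\omega_f\big(\max_\Omega\rho\big).\tag{9}$$

**Lemma 4:** For every vector field $w\in W_0^{1,1}(\operatorname{int}\Omega)$,
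$$\Big|\int_\Omega u\operatorname{div}w\Big|\le C\int_\Omega u\Big(\sqrt\varepsilon\,|\nabla w|+(\sqrt\varepsilon+\zeta)|w|\Big).\tag{10}$$

*Proof.* Each $y\in Q$ locally minimizes the $C^1$ function $z\mapsto\int_{V_y}|x-z|^rf(x)\,dx$, since otherwise a 1-move would lower the distortion. Thus $\int_{V_y}f\nabla\phi=0$. Let $v$ be a smooth vector field with compact support in $\operatorname{int}\Omega$. Since $\phi\in W^{1,1}$,
$$-\int_\Omega\phi\operatorname{div}(fv)=\sum_y\int_{V_y}f\,\nabla\phi\cdot\big(v(x)-v(y)\big)\,dx.$$
Taylor's formula on the convex cells gives
$$\Big|\int_\Omega\big(f\sigma:\nabla v+\phi\,v\cdot\nabla f\big)\Big|\le C\sum_y|V_y|\,d_y^{r+1}\sup_{V_y}|\nabla^2v|.\tag{11}$$

We apply this to a smoothed version of $w$. Extend $w$ by zero. Let $w_j$ be its mean on $2B_j$ if $2B_j\subset\Omega$, and let $w_j=0$ otherwise. In the second case, convexity shows that $3B_j$ contains a half-ball of radius $t_j$ outside $\Omega$. So in both cases $w_j$ is the mean of $w$ over a subset of $3B_j$ of volume at least $ct_j^k$. Put
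$$v=\sum_j\chi_jw_j,\qquad v_j=\sum_{l\sim j}\chi_l(w_l-w_j),\qquad G_j=\int_{10B_j}|\nabla w|.$$
Then $v=w_j+v_j$ on $\Omega\cap3B_j$. Poincaré's inequality gives $\int_{10B_j}|w-w_l|\le Ct_jG_j$ for $l\sim j$. Therefore
$$|\nabla^iv_j|\le C_it_j^{1-k-i}G_j\quad(i\ge0),\qquad\int_{U_j}|v-w|\le Ct_jG_j.\tag{12}$$
A cell meeting $B_j$ lies in $3B_j$ and has $d_y\asymp\varepsilon t_j$. So the right side of (11) is at most $C\varepsilon\sum_jP_jG_j$.

On the left side, insert $\sum_j\chi_j=1$. Replace $f$ by $f(x_j)$ and use (6) with the entries of $\chi_j\nabla v_j$ as weights. With (8) and (12), this gives
$$\Big|\int_\Omega\chi_jf\,(\sigma-PI):\nabla v\Big|\le C\sqrt\varepsilon P_jG_j.$$
For the other term, replace $v$ by $w_j$, replace $\nabla f$ by its mean on $U_j$, and use (7) with weight $\chi_j$, together with (8). This gives
$$\Big|\int_\Omega\chi_j(\phi-\kappa P)\,v\cdot\nabla f\Big|\le Ct_jP_jG_j+C(\zeta_j+\sqrt\varepsilon)P_jt_j^k|w_j|.$$
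Here $t_j\le\varepsilon$ and $t_j^k|w_j|\le C\int_{U_j}|w|$. Summing over $j$, we find that the right side of (10) bounds the absolute value of
$$\int_\Omega P\big(f\operatorname{div}v+\kappa\,v\cdot\nabla f\big)=\int_\Omega u\operatorname{div}(f^\kappa v)=-\int_\Omega f^\kappa v\cdot\nabla u.$$
By (8) and (12), replacing $v$ by $w$ in the last integral costs at most $C\sqrt\varepsilon\sum_jP_jG_j$. This proves (10) with $\operatorname{div}(f^\kappa w)$ on the left. Substituting $f^{-\kappa}w$ for $w$ finishes the proof. ∎

***Near-constancy of $u$.*** Write $u_U$ for the mean of $u$ on $U$, and put $z=u/u_\Omega$ and $q=8+2k/r$.

**Lemma 5:** If $M_1$ is large enough, then
$$\int_\Omega(z^q+z^{-q})\le C,\qquad\|z-1\|_4\le C\big(\sqrt\varepsilon+\|\zeta\|_8\big).\tag{13}$$

*Proof.* We use Bogovskii's theorem [15, Lemma III.3.1] in the following form. Let $U$ be open and convex, with diameter at most $2R$, and let it contain a ball of radius $cR$. Then every $g\in L^{4/3}(U)$ of mean zero is the divergence of some $w\in W_0^{1,4/3}(U)$ with $\|\nabla w\|_{4/3}\le C\|g\|_{4/3}$. The constant depends only on $k$ and $c$.

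Poincaré's inequality gives $\|w\|_{4/3}\le CR\|\nabla w\|_{4/3}$. By (10) and duality, for $U=\Omega\cap B(x,R)$ with $x\in\Omega$ and $R\le2\operatorname{diam}\Omega$,
$$\|u-u_U\|_{L^4(U)}\le C\sqrt\varepsilon\,\|u\|_{L^4(U)}+CR\,\|\zeta u\|_{L^4(U)}.\tag{14}$$
When $\varepsilon$ and $R$ are small, we may write $u=u_U+(u-u_U)$ on the right and absorb the second part on the left. The mean of $|u-u_U|$ on $U$ is then at most $C(\sqrt\varepsilon+R)u_U$.

Transfer $u$ to a function $\tilde u$ on $[0,1]^k$ by a fixed bi-Lipschitz map. Fix $\eta>0$ with $2^k\eta\le1/2$ and $2\eta4^q\le1/2$. If $M_1$ is large, there is a fixed dyadic length $\ell$ such that every subcube $J$ of side at most $\ell$ satisfies
$$\int_J|\tilde u-\tilde u_J|\le\eta\,\tilde u_J|J|.\tag{15}$$

We now use the stopping argument of John and Nirenberg [16]. Select the maximal dyadic subcubes $J'$ of $J$ with $|\tilde u_{J'}-\tilde u_J|>\tilde u_J/2$. Their total volume is at most $2\eta|J|$. By (15) for their parents, $\tilde u_{J'}/\tilde u_J\in[1/4,4]$. Off the selected cubes, $\tilde u/\tilde u_J\in[1/2,3/2]$. Repeating the selection inside each $J'$ gives
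$$\big|\{x\in J:\ |\log(\tilde u(x)/\tilde u_J)|>i\log4\}\big|\le(2\eta)^i|J|,\qquad i\ge1.$$
So the means of $(\tilde u/\tilde u_J)^{\pm q}$ on $J$ are bounded. By (15), adjacent cubes of side $\ell/2$ have comparable means. Since $\ell$ is fixed, all these means are comparable to $u_\Omega$. This proves the first bound in (13). The second follows from (14) with $U=\Omega$ and Hölder's inequality. ∎

***Proof of Theorem 1.*** We first draw two conclusions under (4), and then remove that assumption.

*Step 1: all cells are small.* We have $|V_y|\asymp d_y^k$, and $u\asymp d_y^r$ on $V_y$. By (13),
$$N\asymp\int_\Omega u^{-k/r}\le Cu_\Omega^{-k/r},\qquad d_y^{2k}\le C\int_\Omega u^{k/r}\le Cu_\Omega^{k/r}.$$
Hence
$$\max_yd_y\le CN^{-1/(2k)}.\tag{16}$$

*Step 2: the distortion.* Define $\alpha$ by $\gamma\alpha^r=u_\Omega$, and put
$$f_j=f(x_j),\qquad z_j=P_jf_j^{1-\kappa}/u_\Omega,\qquad n_j=\sum_{y\in Q}\chi_j(y),\qquad m_j=\int_\Omega\chi_j.$$
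Then $\alpha^{k+r}=z_j^{-1-k/r}f_ja_j^{k+r}$. By (5) and (7) with weight $\chi_j$,
$$
\begin{aligned}
f_j\int_\Omega\chi_j\phi+\alpha^{k+r}n_j
&=f_j\Big[\int_\Omega\chi_j\phi+a_j^{k+r}n_j\Big]+\big(z_j^{-1-k/r}-1\big)f_ja_j^{k+r}n_j\\
&=u_\Omega f_j^\kappa\Big[F(z_j)\,m_j+O\big(\varepsilon z_j+\sqrt\varepsilon\,|z_j^{-k/r}-z_j|\big)t_j^k\Big],
\end{aligned}
$$
where $F(z)=\kappa z+(1-\kappa)z^{-k/r}$. Since $F(1)=1$ and $F'(1)=0$, the last bracket is at most
$$m_j+C\big(z_j+z_j^{-k/r}\big)\big(\varepsilon+|z_j-1|^2\big)t_j^k.$$

On $U_j$ we have $z=z_j(1+O(\sqrt\varepsilon))$. By the Cauchy–Schwarz inequality and (13), the error terms sum to at most $CE$, where $E=\varepsilon+\|\zeta\|_8^2\le C$. Replacing $f_j$ by $f$ costs a factor $1+O(\varepsilon)$. Therefore
$$D(Q,f)+\alpha^{k+r}N\le\gamma\alpha^r(1+CE)\int_\Omega f^\kappa.$$
Put $Z(f)=\Theta(\int_\Omega f^\kappa)^{1+r/k}$. Then (2) and (9) give
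$$D(Q,f)\le\Big[1+C\varepsilon+C\omega_f\big(\max_\Omega\rho\big)^2\Big]Z(f)N^{-r/k}.\tag{17}$$

*Step 3: removing (4).* We may assume $N>M$. We may also assume that $N$ exceeds any given constant, because $D(Q,f)\le C$ and $D_N(f)\ge cN^{-r/k}$.

Estimate (3) was proved without (4), and it gives $d_y\le CM^{-1/k}$ for all $y$. The quantizer is also $M_1$-locally optimal, so (3) with $M_1$ gives $\rho_{M_1}\le C(M_1/M)^{1/k}$ on $\Omega$. Choose $M_0$ so large that this is at most $M_1^{-1/k}$. Then (4) holds for $M_1$, and (16) follows.

Now let $M'=\min\{M,\lfloor c_0N^{1/4}\rfloor\}$, where $c_0$ is a small constant. For large $N$ we have $M'\ge M_1$. By (3) and (16),
$$\max_\Omega\rho_{M'}\le C(M')^{1/k}N^{-1/(2k)}\le N^{-1/(4k)}\le(M')^{-1/k}.$$
Thus (17) applies with $M'$. It bounds $D(Q,f)/(Z(f)N^{-r/k})$ by the right side of (1).

*Step 4: comparison with the optimum.* An optimal $N$-level quantizer $Q^*$ is $N$-locally optimal, so Lemma 1 gives $\delta_{Q^*}\le CN^{-1/k}$. Let $\alpha\asymp N^{-1/k}$ attain the maximum in (2) for $v=\int f^\kappa$ and $m=N$. Partition $\Omega$ by a grid of side $s=N^{-1/(2k)}$. On each piece $W$, let $f_W=\inf_Wf$, apply Lemma 2(a) with $a=\alpha f_W^{-1/(k+r)}$, and multiply by $f_W$. Summing gives
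$$D_N(f)+\alpha^{k+r}N\ge\gamma\alpha^r\int_\Omega f^\kappa-C\alpha^r(s+\alpha/s).$$
Hence $D_N(f)\ge(1-CN^{-1/(2k)})Z(f)N^{-r/k}$, and (1) follows. ∎

***Kernel estimates.*** We return to the setting of [1], where the design is made for an estimate of $f$. Let $X_1,X_2,\dots$ be independent with density $f$. Let $K$ be a compactly supported $C^2$ density with $K(0)>0$, and define
$$K_h(x,x')=\frac{K((x-x')/h)}{\int_\Omega K((x-\xi)/h)\,d\xi},\qquad\tilde f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x,X_i),\qquad x\in\Omega.$$
Let $\hat f_n$ be $\tilde f_n$ normalized to have integral one.

**Theorem 2:** Let $f$ be a positive Lipschitz density on $\Omega$, and let $M_n\to\infty$, however slowly.

(a) Suppose that the densities $f_n$ eventually belong to a fixed class $\mathcal F(L)$, that $f_n\to f$ uniformly, and that $\nabla f_n\to\nabla f$ in $L^1(\Omega)$. Then
$$\sup_{N\ge1}\ \sup_Q\ \frac{D(Q,f)}{D_N(f)}\longrightarrow1,$$
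where $Q$ ranges over the $N$-level quantizers that are $M_n$-locally optimal for $f_n$.

(b) If $h_n\to0$ and $nh_n^{k+2}/\log n\to\infty$, then $\hat f_n$ satisfies the hypotheses of (a) with probability one.

*Proof.* (a) The gradients are bounded, so they converge in $L^8$. Thus $\omega_{f_n}(t)\le\omega_f(t)+o(1)$, uniformly in $t$. For $N>M_n$, Theorem 1 shows that $D(Q,f_n)/D_N(f_n)\to1$ uniformly. For $N\le M_n$ this ratio equals one. Since $f_n/f\to1$ uniformly, we may replace $f_n$ by $f$ in the ratio.

(b) Write $h=h_n$. The denominator of $K_h$ is at least $ch^k$, so $|\nabla_x^iK_h|\le Ch^{-k-i}$ for $i\le2$, with constants now depending also on $K$. The mean $f_h=\mathbb E\tilde f_n$ satisfies $|f_h-f|\le Ch$. Its gradient
$$\nabla f_h(x)=\int_\Omega\nabla_xK_h(x,x')\big(f(x')-f(x)\big)\,dx'$$
is uniformly bounded. At distance more than $Ch$ from the boundary, $f_h$ is an ordinary mollification of $f$. Hence $\nabla f_h\to\nabla f$ almost everywhere and in $L^1$.

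The vector $\nabla_xK_h(x,X_1)$ has second moment at most $Ch^{-k-2}$. For $0<\eta<1$, Bernstein's inequality gives
$$\Pr\{|\nabla\tilde f_n(x)-\nabla f_h(x)|>\eta\}\le C\exp(-c\eta^2nh^{k+2}).$$
The same bound holds for $\tilde f_n-f_h$. Both random functions have Lipschitz constant $O(n)$. A union bound over a grid of polynomial size and the Borel–Cantelli lemma show that both tend to zero uniformly, almost surely. The normalizing factor tends to one. ∎

No relation between $N$ and $n$ is required. In particular, the codebook may be larger than the training set.

***Rough densities.*** For globally optimal designs, uniform convergence of $f_n$ to a positive continuous $f$ already gives the conclusion of Theorem 2. For local designs it does not, and the Lipschitz condition in Theorem 1 is sharp.

**Theorem 3:** Let $\Omega$, $k$ and $r$ be arbitrary as above.

(a) Let $\varpi$ be positive and nondecreasing on $(0,\infty)$, with $\varpi(t)/t\to\infty$ as $t\downarrow0$. There is a positive continuous density $f$ on $\Omega$ with $|f(x)-f(x')|\le\varpi(|x-x'|)$ that has, for every $M$, an $M$-locally optimal quantizer $Q_M$ satisfying $D(Q_M,f)\ge M\,D_{\#Q_M}(f)$.

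(b) There are smooth densities $f_M$ converging uniformly to the uniform density $f$, and quantizers $Q_M$ that are $M$-locally optimal for $f_M$, such that $D(Q_M,f)/D_{\#Q_M}(f)\to\infty$.

We make a bad codebook by charging a position-dependent price for output vectors. We then imitate the price by small bumps in the density. Multiplying a density by a constant affects neither local optimality nor distortion ratios, so we omit normalization.

**Lemma 6:** Let $f_0$ be continuous on $\Omega$ with $1\le f_0\le2$, and let $M\ge1$. There is $H<\infty$ such that the following holds for all small $a>0$. There are a smooth function $g$, with $0\le g\le Ha$ and $\operatorname{Lip}g\le H$, and a number $\tau>0$, such that every continuous $f$ with $\|f-f_0-g\|_\infty\le\tau$ has an $M$-locally optimal $Q$ with $D(Q,f)\ge M\,D_{\#Q}(f)$.

*Proof. Step 1: the codebook.* Fix disjoint closed balls $E_1,E_2$ in the interior of $\Omega$, and a large number $\Gamma$. Take a smooth function $\mu$ on $\mathbb R^k$, constant outside a compact set, with $1\le\mu\le\Gamma^{k+r}$, $\mu=1$ on $E_1$ and $\mu=\Gamma^{k+r}$ on $E_2$. Let $Y$ minimize
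$$D(Y,f_0)+a^{k+r}\sum_{y\in Y}\mu(y)\tag{18}$$
over finite nonempty subsets of $\mathbb R^k$. A minimizer exists, since bounded cost confines both the number and the positions of useful points. Put $N=\#Y$.

Adding a point cannot lower (18). Hence $\delta_Y\le Ca$ on $E_1$ and $\delta_Y\le C\Gamma a$ on $\Omega$. It follows that $N\ge ca^{-k}$ and that $s_y,d_y\le C\Gamma a$. Deleting a point cannot lower (18) either, so
$$\mu(y)a^{k+r}\le C|V_y|(\Gamma a)^r\big(s_y/(\Gamma a)\big)^{\min(r,1)}.\tag{19}$$
Thus $s_y\ge c\Gamma a$ for $y\in Y\cap E_2$. All constants so far are independent of $\Gamma$.

Suppose that $Q$ is obtained by displacing each point of $Y$ by at most $a$, and that $1/2\le f\le3$. Then $Q$ has at most $C(\Gamma a)^{-k}$ points in $\frac12E_2$. So $D(Q,f)\ge c(\Gamma a)^r$, whereas $D_N(f)\le Ca^r$. Fix $\Gamma$ so that the ratio is at least $M$. From now on constants may depend on $\Gamma$, $\mu$ and $M$.

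By (19), $s_y\ge ca$ and $|V_y|\ge ca^k$ for all $y$. We claim that $B(y,\eta a)\subset\Omega$ for some constant $\eta>0$. If this inclusion fails, there is a unit vector $\nu$ with $(x-y)\cdot\nu\ge-\eta a$ on $\Omega$. Minimality gives
$$\int_{V_y}r|x-y|^{r-2}\big((x-y)\cdot\nu\big)f_0(x)\,dx=a^{k+r}\nabla\mu(y)\cdot\nu.$$
Since $V_y\subset B(y,Ca)$ has volume at least $ca^k$, the positive part of the integrand contributes at least $ca^{k+r-1}$ when $\eta$ is small. The negative part comes from a slab of width $\eta a$ and contributes $o(1)a^{k+r-1}$ as $\eta\to0$. This is impossible for small $\eta$ and $a$, which proves the claim.

We can therefore fix $s\in(0,1)$ such that the balls $T_y=B(y,4sa)$ are disjoint and lie in $\Omega$. Let $\mathcal N$ be the compact family of $N$-point sets with one point in each $\overline B(y,sa)$.

*Step 2: the bumps.* Let $\psi$ be a smooth, radial, radially nonincreasing density supported in the unit ball. The function $\Psi(\xi)=\int|x-\xi|^r\psi(x)\,dx$ is smooth. It has its unique minimum at $0$, because $\psi$ is a mixture of uniform densities on centered balls. Its Hessian at $0$ is a positive multiple of $I$, because its trace is $-\int\nabla|x|^r\cdot\nabla\psi>0$.

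Fix $\theta\le s/8$ with $2(2\theta)^r<(3s/4)^r$. For a large constant $H_1$, set
$$g(x)=H_1a\sum_{y\in Y}\psi\Big(\frac{x-y}{\theta a}+\xi_y\Big),\qquad\text{where }\nabla\Psi(\xi_y)=\frac{\theta^{1-k-r}}{H_1}\nabla\mu(y).$$
The inverse function theorem supplies such $\xi_y=O(1/H_1)$. The bump belonging to $y$ is supported in $\overline B(y,2\theta a)$, and $g$ has the stated bounds.

The cost of serving this bump from a single point $y'$ is
$$\beta_y(y')=H_1a(\theta a)^{k+r}\,\Psi\Big(\xi_y+\frac{y'-y}{\theta a}\Big).$$
For small $\xi_y$ and $\xi$ in a fixed bounded set, $\Psi(\xi)$ exceeds its tangent plane at $\xi_y$ by at least $c|\xi-\xi_y|^2$. For $|y'-y|\le sa$ and small $a$, this gives
$$\beta_y(y')-\beta_y(y)\ge a^{k+r}\Big[\nabla\mu(y)\cdot(y'-y)+\frac{cH_1}{a}|y'-y|^2\Big]\ge a^{k+r}\big[\mu(y')-\mu(y)\big].\tag{20}$$

*Step 3: leaving $\mathcal N$ is costly.* Let $Y'\notin\mathcal N$ result from an $M$-move on a member of $\mathcal N$, with points counted with multiplicity. The ball $B$ of this move has radius at most $Ca$, since members of $\mathcal N$ come within $Ca$ of every point of $\Omega$.

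Call $y\in Y$ *matched* if $T_y$ contains exactly one point $y'$ of $Y'$ and $|y'-y|\le sa$. Call it *vacant* if no point of $Y'$ is within $sa$ of it, and *crowded* in the remaining case. A crowded $y$ has at least two points of $Y'$ in $T_y$. Counting points, there are at least as many vacant as crowded $y$. There is at least one vacant $y$, since $Y'\notin\mathcal N$.

Each bump has mass $H_1\theta^ka^{k+1}$, and $\delta_Y\le2\theta a$ on it. On a vacant bump, $\delta_{Y'}\ge3sa/4$. By the choice of $\theta$, the total cost of the vacant and crowded bumps is larger for $Y'$ than for $Y$ by at least $cH_1a^{k+r+1}$. Matched bumps obey (20). Finally, minimality in (18) gives
$$D(Y',f_0)-D(Y,f_0)\ge-a^{k+r}\Big(\sum_{Y'}\mu-\sum_Y\mu\Big).$$

When these estimates are added, the matched terms involving $\mu$ cancel. Every $y$ for which $T_y$ misses $B$ is matched. So the unmatched points of $Y$ and of $Y'$ are equally many, are at most $C$ in number, and lie within $Ca$ of one another. Their sums of $\mu$ differ by at most $Ca$. For large $H_1$ we obtain
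$$D(Y',f_0+g)-D(Y,f_0+g)\ge(cH_1-C)a^{k+r+1}\ge a^{k+r+1}.$$

If $\tau$ is small enough, then $D(Y',f)>D(Y,f)$ for all such $Y'$. Let $Q$ minimize $D(\cdot,f)$ over $\mathcal N$. An $M$-move on $Q$ that stays in $\mathcal N$ cannot lower the distortion. One that leaves $\mathcal N$ gives $D(Y',f)>D(Y,f)\ge D(Q,f)$. Hence $Q$ is $M$-locally optimal, and Step 1 gives the required ratio. ∎

*Proof of Theorem 3.* For (b), apply Lemma 6 with $f_0=1$ for each $M$, choosing $a$ so that $Ha\to0$.

For (a), note that $\sup_{t>0}H\min(t,a)/\varpi(t)\to0$ as $a\to0$. Apply Lemma 6 successively for $M=1,2,\dots$, with $f_0=1+\sum_{i<M}g_i$, to obtain $g_M$ and $\tau_M$. At each stage choose $a$ so small that
$$g_M\le2^{-M}\min(1,\tau_1,\dots,\tau_{M-1}),\qquad|g_M(x)-g_M(x')|\le2^{-M}|\Omega|\,\varpi(|x-x'|).$$
The function $1+\sum_Mg_M$ is within $\tau_M$ of its $M$-th partial sum for every $M$. Its integral is at least $|\Omega|$, so its normalization has all the stated properties. ∎

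## APPENDIX

We prove Lemma 2 by a cut-and-paste argument of the kind used for other energies in [17]. By scaling, take $a=1$, and write $b=b_1$. For a nonempty bounded Borel set $W$, define
$$G(W)=\inf_Y\Big\{\int_W\delta_Y^r+\#Y\Big\},$$
where $Y$ ranges over finite nonempty sets. This set function is translation invariant, monotone and subadditive. Hence $G(J_T)/T^k$ converges to a limit $\gamma$ as $T\to\infty$, where $J_T$ is the cube of side $T$ centered at $0$. We have $\gamma>0$, because each open unit subcube either contains a point of $Y$ or contributes a fixed amount to the integral.

For large $T$, let $Y_T\subset J_T$ attain $G(J_T)$. Then $\delta_{Y_T}\le C$ on $J_T$, since otherwise adding a point would lower the cost. For $W\subset J_T$, put
$$\mu_T(W)=\int_W\delta_{Y_T}^r+\#(Y_T\cap W).$$
Adding a net of $\partial W$ to $Y_T\cap W$ and using the cutting estimate gives $G(W)\le\mu_T(W)+Cb(W)$. Conversely, replace $Y_T\cap W$ by a net together with a nearly optimal set for $W$. The minimality of $Y_T$ gives $\mu_T(W)\le G(W)+Cb(W)$.

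Integrate $\mu_T(W+x)$ over those $x$ for which $W+x\subset J_T$. The result lies between $|W|\mu_T(J_{T'})$ and $|W|\mu_T(J_T)$, where $T'=T-2\operatorname{diam}W$. Both bounds are $(\gamma|W|+o(1))T^k$, since $\mu_T(J_{T'})\ge G(J_{T'})-CT^{k-1}$. The set of admissible $x$ has volume $(1+o(1))T^k$. Letting $T\to\infty$ gives the first of the estimates
$$\big|G(W)-\gamma|W|\big|\le Cb(W),\qquad\big|\mu_T(W)-\gamma|W|\big|\le Cb(W),\tag{21}$$
and the second follows from it. Part (a) follows from the first estimate by adding a net to $Q\cap W$.

For (b), normalize so that $|U|=1$ and $0\in U$. Constants may now depend on $\theta$, and we may assume that $m$ is large. Take $T$ much larger than $m^{1/k}$. For positive integers $t$ with $tU\subset J_T$, let $n(t)=\#(Y_T\cap tU)$. By (21), applied to $tU$ and to $(t+1)U\setminus tU$,
$$n(t)\le Ct^k,\qquad n(t+1)-n(t)\le Ct^{k-1}.$$
Also $n(t)\ge ct^k$ for large $t$, since $\delta_{Y_T}\le C$ and $U$ contains a ball of radius $c$.

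Choose $C_1$ with $b(tU)\le C_1t^{k-1}$, and take the largest $t$ with $n(t)+C_1t^{k-1}\le m$. Then $t\asymp m^{1/k}$ and $m-n(t)\le Ct^{k-1}$. The set $Y_T\cap tU$, together with a net of $\partial(tU)$, has at most $m$ points. By (21) and the cutting estimate, its distortion integral over $tU$ is at most $\gamma t^k-m+Ct^{k-1}$. After scaling by $1/t$, its integral over $U$ is at most
$$\gamma t^{-r}-mt^{-k-r}+Ct^{-r-1}\le\Theta m^{-r/k}+Cm^{-(r+1)/k},$$
by (2). This proves (b). ∎

## REFERENCES

[1] E. F. Abaya and G. L. Wise, "Some comments on the design of quantizers," *Proc. 22nd Annual Allerton Conference on Communication, Control, and Computing*, pp. 579-586, 1984.

[2] S. P. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Information Theory*, 28, pp. 129-137, 1982.

[3] Y. Linde, A. Buzo and R. M. Gray, "An algorithm for vector quantizer design," *IEEE Trans. Communications*, 28, pp. 84-95, 1980.

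[4] M. J. Sabin and R. M. Gray, "Global convergence and empirical consistency of the generalized Lloyd algorithm," *IEEE Trans. Information Theory*, 32, pp. 148-155, 1986.

[5] L. Portales, E. Cazelles and E. Pauwels, "On the sequential convergence of Lloyd's algorithms," arXiv:2405.20744.

[6] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Information Theory*, 29, pp. 42-47, 1983.

[7] V. Cohen-Addad, P. N. Klein and C. Mathieu, "Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics," *SIAM J. Computing*, 48, pp. 644-667, 2019.

[8] Z. Friggstad, M. Rezapour and M. R. Salavatipour, "Local search yields a PTAS for k-means in doubling metrics," *SIAM J. Computing*, 48, pp. 452-480, 2019.

[9] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Information Theory*, 28, pp. 139-149, 1982.

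[10] J. A. Bucklew and G. L. Wise, "Multidimensional asymptotic quantization theory with rth power distortion measures," *IEEE Trans. Information Theory*, 28, pp. 239-247, 1982.

[11] P. M. Gruber, "Optimum quantization and its applications," *Advances in Mathematics*, 186, pp. 456-497, 2004.

[12] R. Choksi and X. Y. Lu, "Bounds on the geometric complexity of optimal centroidal Voronoi tesselations in 3D," arXiv:1806.07591.

[13] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Information Theory*, 42, pp. 1152-1159, 1996.

[14] J. H. Irving and J. G. Kirkwood, "The statistical mechanical theory of transport processes. IV. The equations of hydrodynamics," *J. Chemical Physics*, 18, pp. 817-829, 1950.

[15] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier-Stokes Equations*, 2nd Ed., Springer, New York, 2011.

[16] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Comm. Pure Appl. Math.*, 14, pp. 415-426, 1961.

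[17] G. Alberti, R. Choksi and F. Otto, "Uniform energy distribution for an isoperimetric problem with long-range interactions," *J. Amer. Math. Soc.*, 22, pp. 569-605, 2009.
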